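# Identifying Natural Effects on Survival by Interrupting Treatment

Claude

*Autonomous unpublished manuscript*

**Abstract**

Natural direct and indirect effects involve the outcome under one treatment and the mediator under another, and experiments do not in general identify them. We show that they do when the mediator accumulates over time and the treatment can be briefly interrupted. Suppose that the mediator responds to the current treatment, that its increments are Hölder of order $\beta$ in $L^p$, and that a subject's survival probability is Hölder of order $\alpha$, in the conjugate norm, in the length of an interruption. If $\alpha+\beta>1$ and a tail condition holds, single-world experiments identify the natural effects on survival. No independence between mediator and outcome is assumed, and the treatment need not have separable components. The threshold is sharp for every $1<p<\infty$. As a consequence, the survival mediation formula of Zheng and van der Laan (2012) gives the true natural effects under independence conditions that can all be tested by experiment. We also give designs and estimators. The attainable rate is $n^{-1/2}$ for mediators smoother than Brownian motion, $n^{-1/(J+2)}$ for mediators with $J$ jumps, and at best logarithmic for Brownian mediators. The identification theorem extends to unmeasured treatment-induced confounders and to continuous time.

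**Keywords:** natural direct effects, natural indirect effects, cross-world independence, survival, time-dependent mediator, experimental design, Young integral, minimax rate.

## 1. INTRODUCTION

A treatment may prolong life by changing a biomarker, or by other means. To separate the two, one asks how long a treated subject would have lived had the biomarker evolved as it would without treatment. Zheng and van der Laan (2012) formulated this nested failure time for a time-dependent mediator, in their equation (44). Their conditions for identifying it require death to be independent of future potential mediators, which they judged too strong. They therefore defined their effects by stochastic interventions, and developed efficient estimators of the resulting mediation formula. They asked whether the nested failure time could be identified under weaker conditions, possibly in a model with more structure. They also left continuous time open.

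The obstacle is familiar from the setting of a single time point. The identification of natural effects by Pearl (2001) uses an independence between counterfactuals from different worlds. In general, experiments on the treatment and the mediator yield only bounds (Robins and Greenland (1992), Robins and Richardson (2010), Tchetgen Tchetgen and Phiri (2014)). Andrews and Didelez (2021) review the assumption and explain why it is regarded as untestable even in principle.

Later work has taken three main routes. The first changes the parameter. Interventional effects (Zheng and van der Laan (2017)) avoid nested counterfactuals, although effects of this type need not vanish when no individual has an indirect effect (Miles (2023)). Separable effects require a treatment with components that can be given separately (Robins and Richardson (2010), Didelez (2019)). The second route restricts the counterfactuals, through independent errors (Vansteelandt et al. (2019)), a condition on controlled direct effects (Petersen, Sinisi, and van der Laan (2006)), or a baseline marker that encodes the untreated mediator (Nabi and Benkeser (2026)). The third route, which is closest to ours, enlarges the experiment. The crossover designs of Robins and Greenland (1992) and Imai, Tingley, and Yamamoto (2013) run the study twice on the same subject. They assume that the subject can be restored to the initial state, which is impossible when the outcome is death.

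We use instead the fact that the mediator and the risk of death develop side by side. If treatment is withheld for a short interval, we see one increment of the untreated mediator in a subject whose chance of survival is almost that under full treatment. Different subjects supply different increments. Summing over intervals recovers the covariance between the untreated mediator and treated survival, up to an error that is a quadratic covariation. This error vanishes under the condition of Young (1936) for the existence of a Stieltjes integral. We show that interruptions on widely separated time scales recover all the higher moments under the same condition, and hence the cross-world joint law.

The result rests on three requirements: the treatment can be switched, it acts on the mediator without carryover, and certain Hölder and tail bounds hold. The dependence between the mediator and survival is unrestricted, and the effect of treatment on survival may be long-lasting. In particular, a shared frailty is allowed. To our knowledge, natural effects have not previously been identified from experiments under conditions of this kind.

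Section 2 treats the case without carryover. Section 2.1 defines the experiments and parameters. Section 2.2 gives the identification theorem, applies it to the question of Zheng and van der Laan, and shows that the threshold is sharp. Section 2.3 presents estimators and lower bounds. Section 3 allows carryover and continuous feedback, and section 4 discusses the limits of the results. Proofs are in the appendices.

## 2. NO CARRYOVER

### 2.1 Data and parameters of interest

Follow-up covers $(0,\tau]$, with visits at $t=1,\dots,\tau$. Each visit records a mediator $Z_t$ in a countable set $\mathscr Z$, and then an event indicator $dN_t$. The failure time is $T$, and $N_t=\mathbb I(T\le t)$. We write $\mathbf z_t=(z_1,\dots,z_t)$ and $\mathbf z=\mathbf z_\tau$. All statements are made within a stratum of the baseline covariates, which we suppress. Marginal effects follow by averaging over strata.

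For $h\in\{1,1/2,1/4,\dots\}$, let $\mathscr D(h)$ be the partition of $(0,\tau]$ into the *dyadic intervals* $(kh,(k+1)h]$. A *schedule* is a function $a:(0,\tau]\to\{0,1\}$ that is constant on the members of some $\mathscr D(h)$. The two arms of an ordinary trial are the constant schedules $\mathbf 0$ and $\mathbf 1$. We write $a^I$ for the schedule that equals $0$ on $I$ and equals $a$ elsewhere.

Let $U$ collect all exogenous variables of a subject. Its law is arbitrary. For $b\in\{0,1\}$ and dyadic $s$, let $X^b_s(\mathbf z)\in\mathbb R^d$ be the change that the mediator accumulates on $(0,s]$ at treatment level $b$, when its values at the visits are set to $\mathbf z$. It is a function of $U$ and of those $z_t$ with $t<s$, and $X_0^b=0$. Like the usual structural function for the mediator evaluated at $N_{t-1}=0$, it is defined for every $U$. An interval used as a subscript denotes the increment over that interval.

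Under a schedule $a$ and imposed mediator values $\mathbf z$, the structural equations for a subject at risk are

$$
\begin{aligned}
R_I(a,\mathbf z)&=X^b_I(\mathbf z)\quad\text{if } a\equiv b \text{ on } I,\\
Z_t&=r_t\big(\mathbf z_{t-1},\,R_{(t-1,t]}(a,\mathbf z)\big),\\
dN_t&=f_t\big(a|_{(0,t]},\,\mathbf z_t,\,U\big).
\end{aligned}\tag{1}
$$

The *reading* $R$ is extended to other intervals by additivity. The measurable map $r_t$ is known; typically it adds the accumulated change to the last value and rounds. The functions $f_t$ are unknown. Without intervention on the mediator, $z_t$ is the natural value $Z_t$.

The first line of (1) is the assumption of *no carryover*. It says that past treatment affects the present change in the mediator only through the mediator history. Nothing of the kind is assumed for death.

#### 2.1.1. Single-world experiments

An experiment assigns one pair $(a,\mathbf z)$ to a subject. It records the failure time $T(a,\mathbf z)$ and the readings up to $T(a,\mathbf z)\wedge\tau$. We call the distributions of these records the *single-world laws*, and we write $Y(a,\mathbf z)=\mathbb I(T(a,\mathbf z)>\tau)$.

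Recording the natural behavior of a variable while overriding it is standard in single-world models (Richardson and Robins (2013)). A physical example is the glucose clamp, in which one records the infusion needed to hold glucose at a chosen level (DeFronzo, Tobin, and Andres (1979)).

An adaptive experiment chooses $a$ and $\mathbf z$ sequentially on a grid. Its law is determined by the single-world laws. Indeed, there are countably many pairs $(a,\mathbf z)$, and whether a given pair is chosen depends only on the record under that pair and on external randomization.

#### 2.1.2. The nested failure time

Define recursively $Z^*_t=r_t\big(\mathbf Z^*_{t-1},X^0_{(t-1,t]}(\mathbf Z^*)\big)$. Then $T(\mathbf 1,\mathbf Z^*)$ is the nested failure time of Zheng and van der Laan (2012, equation (44)), with death governed by treatment and the mediator by control. Our parameter is

$$\psi=P\big(T(\mathbf 1,\mathbf Z^*)>\tau\big).$$

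The natural direct effect is $\psi-P(T(\mathbf 0)>\tau)$ and the natural indirect effect is $P(T(\mathbf 1)>\tau)-\psi$. Here $T(a)$ is the failure time without intervention on the mediator.

Let $\mathscr B_{\mathbf z}$ be the set of paths $x$ such that $r_t(\mathbf z_{t-1},x_t-x_{t-1})=z_t$ for every visit $t$. Then $\mathbf Z^*=\mathbf z$ exactly when $X^0(\mathbf z)\in\mathscr B_{\mathbf z}$. Therefore

$$\psi=\sum_{\mathbf z}\mu_{\mathbf z}(\mathscr B_{\mathbf z}),\qquad \mu_{\mathbf z}(\cdot)\equiv P\big(X^0(\mathbf z)\in\cdot\,,\ Y(\mathbf 1,\mathbf z)=1\big).\tag{2}$$

The measure $\mu_{\mathbf z}$ is a cross-world object. An experiment with schedule $\mathbf 1$ records no part of $X^0(\mathbf z)$.

### 2.2 Identification

#### 2.2.1. Regularity conditions

Let $\mathscr U\subset\sigma(U)$ be any $\sigma$-field for which all the $X^0(\mathbf z)$ are measurable. Define the subject's survival probability

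$$S(a,\mathbf z)=P\big(Y(a,\mathbf z)=1\mid\mathscr U\big).$$

Let $\alpha,\beta\in(0,1]$, and let $p,q\in[1,\infty]$ satisfy $1/p+1/q=1$. We use the following conditions, in which $C$ may depend on $\mathbf z$.

**H1.** $E\exp(|X^0_s(\mathbf z)|/C)\le C$ for all $s$.

**H2.** $\|X^0_I(\mathbf z)\|_p\le C|I|^\beta$ for all dyadic $I$.

**H3.** $\|S(a^I,\mathbf z)-S(a,\mathbf z)\|_q\le C|I|^\alpha$ for every schedule $a$ and every dyadic $I$ on which $a$ is constant.

Two cases show the scope of the requirement $\alpha+\beta>1$. First, suppose $S(a,\mathbf z)=\exp\{-\int_0^\tau\lambda(s,a_s,\mathbf z,U)\,ds\}$ with a bounded hazard, which may depend on the whole mediator process. Then H3 holds with $\alpha=1$ and $q=\infty$. The same is true if the hazard is Lipschitz in cumulative exposure. Any $\beta>0$ now suffices, which covers diffusions with bounded coefficients and multistate mediators with bounded intensities.

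Second, suppose only that an interruption of length $|I|$ changes the survival status of at most a fraction $C|I|$ of subjects. Then H3 holds with $\alpha=1/q$. The requirement becomes $p\beta>1$, which is Kolmogorov's continuity criterion for the mediator.

The conditions place no restriction on the joint law of the usual counterfactuals.

**Proposition 1.** *Consider any structural equations for $(Z_t,dN_t)_{t\le\tau}$ with a binary baseline treatment, finitely many mediator values and arbitrarily dependent errors. They are the restriction to constant schedules of a model (1) that satisfies H1–H3 with $\alpha=\beta=1$.*

*Proof.* See appendix A2. □

#### 2.2.2. Natural direct and indirect effects

**Theorem 1.** *Suppose H1–H3 hold with $\alpha+\beta>1$. For every $\mathbf z$, all dyadic times $s_1,\dots,s_m$ and all unit vectors $e_1,\dots,e_m\in\mathbb R^d$,*

$$
E\Big[Y(\mathbf 1,\mathbf z)\prod_{i=1}^m e_i\cdot X^0_{s_i}(\mathbf z)\Big]
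=\lim_{h_1\to0}\cdots\lim_{h_m\to0}\ \sum_{I_1,\dots,I_m}E\Big[Y(a_m,\mathbf z)\prod_{i=1}^m e_i\cdot R_{I_i}(a_m,\mathbf z)\Big].\tag{3}
$$

*Here $I_i$ ranges over the members of $\mathscr D(h_i)$ contained in $(0,s_i]$, and $a_m$ is the schedule that withholds treatment exactly on $I_1\cup\dots\cup I_m$.*

*These moments determine $\mu_{\mathbf z}$. Hence the single-world laws identify $\psi$ and the natural direct and indirect effects.*

*Proof.* See appendices A1 and A2. □

Each term on the right of (3) is the mean of an observed variable in one experiment, and only the readings of survivors enter it. At every instant, the same treatment level acts on the mediator and on the risk of death.

The order of the limits matters to the argument. With a single scale $h$, there are about $h^{-m}$ terms, and even under favorable moment assumptions the direct bound on each error is $h^{\alpha+m\beta}$. For $\beta<1$ this is useless when $m$ is large. Making each interruption much shorter than the previous one gives the same threshold for every $m$.

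#### 2.2.3. The mediation formula

Consider now an ordinary study, with a baseline treatment $A$ that is held constant and no intervention on the mediator. Put

$$g_b(z_t\mid\mathbf z_{t-1})=P(Z_t=z_t\mid A=b,\mathbf Z_{t-1}=\mathbf z_{t-1},N_{t-1}=0),$$
$$Q_b(t\mid \mathbf z_t)=P(dN_t=1\mid A=b,\mathbf Z_t=\mathbf z_t,N_{t-1}=0).$$

We identify the level $b$ with the corresponding constant schedule, and consider the following conditions for $b\in\{0,1\}$ and all $\mathbf z$.

**P1.** $P(A=b,\mathbf Z=\mathbf z,T>\tau)>0$.

**E1.** $(X^b(\mathbf z),T(b,\mathbf z))\perp A$.

**E2.** $Y(b,\mathbf z)\perp Z_t$ given $A=b$, $\mathbf Z_{t-1}=\mathbf z_{t-1}$, $N_{t-1}=0$, for every $t$.

**E3.** Let $a$ be any schedule with $P(Y(a,\mathbf z)=1)>0$. Among survivors under $(a,\mathbf z)$, the readings on the intervals where $a=0$ have the same joint law as the readings on those intervals among survivors under $(\mathbf 0,\mathbf z)$.

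**Theorem 2.** *Suppose P1, E1 and the conditions of theorem 1 hold.*

*(a) E3 holds if and only if, for every $\mathbf z$, the law of the entire process $X^0(\mathbf z)$ given $Y(a,\mathbf z)=1$ is the same for all schedules $a$ under which survival has positive probability.*

*(b) If E2 and E3 hold, then*

$$\psi=\sum_{\mathbf z}\prod_{t=1}^{\tau}g_0(z_t\mid\mathbf z_{t-1})\big\{1-Q_1(t\mid\mathbf z_t)\big\}.\tag{4}$$

*Proof.* See appendix A2. □

The right side of (4) is the mediation formula of Zheng and van der Laan (2012, equation (6)). Conditions E1 and E2 are the usual randomization assumptions within one arm. Condition E3 compares survivors in two arms of a switching trial. Each of the three can be refuted by experiment, and none refers to a mediator after death.

Part (b) thus answers their question within model (1). Under these conditions, their estimators, applied to ordinary two-arm data, estimate the natural effects themselves. The switching experiments only need to be well defined.

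Part (a) shows that a single-world statement is equivalent to a cross-world one. In particular, suppose $R(a,\mathbf z)\perp Y(a,\mathbf z)$ for each schedule separately. Then E3 holds, and part (a) gives $X^0(\mathbf z)\perp Y(\mathbf 1,\mathbf z)$. Cross-world independence is here a consequence of single-world independence.

#### 2.2.4. Sharpness of the threshold

**Theorem 3.** *Let $1<p<\infty$, and let $\alpha,\beta>0$ satisfy $\alpha+\beta\le1$. There are two models (1), with $\tau=1$ and a binary mediator, that satisfy H1–H3, P1 and E1–E3 and have the same single-world laws. Their natural direct effects are nonzero and of opposite sign.*

*Proof.* See appendix A2. □

Theorems 1 and 2 therefore fail at and below the threshold. The processes $X^b$ in these models have continuous paths, so the failure is not caused by jumps.

### 2.3 Estimators

We now ask how well experiments can estimate $\psi$ without E1–E3. In this section $\mathscr Z$ is finite, and almost surely

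$$|S(a,\mathbf z)-S(a',\mathbf z)|\le\Lambda\int_0^\tau|a_s-a'_s|\,ds\tag{5}$$

for a constant $\Lambda>0$.

A *design* enrolls $n$ independent subjects in sequence. For each subject it chooses a grid, as fine as desired. It then assigns treatment and mediator values using all earlier observations and external randomization.

Both designs below are micro-randomized trials (Klasnja et al. (2015)) with weights of the type of Horvitz and Thompson (1952). For each subject, draw independent $\xi_I\sim\text{Bernoulli}(\varepsilon)$ for $I\in\mathscr D(h)$, and withhold treatment on $I$ when $\xi_I=1$. Call this schedule $a^\xi$.

#### 2.3.1. The tracking estimator

At visit $t$, set the mediator to

$$\hat Z_t=r_t\Big(\hat{\mathbf Z}_{t-1},\ \varepsilon^{-1}\sum_{I\subset(t-1,t]}\xi_IR_I\Big).$$

Let $\hat\psi^{\,track}$ be the proportion of subjects who survive.

#### 2.3.2. The weighted estimator

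Draw $\mathbf z$ uniformly from $\mathscr Z^\tau$ and impose it. For $D\subset\mathscr D(h)$, consider the path with increments $X^0_I(\mathbf z)$ for $I\in D$ and zero increments elsewhere. Let $F(D)$ indicate that this path lies in $\mathscr B_{\mathbf z}$. Let $\hat{\mathscr N}$ be the set of untreated intervals with a nonzero reading, and put

$$\Delta F(D)=\sum_{D'\subset D}(-1)^{|D\setminus D'|}F(D'),\qquad \Gamma=\sum_{D\subset\hat{\mathscr N}}\varepsilon^{-|D|}\Delta F(D).$$

The weight $\Gamma$ can be computed from the record of any survivor. Let $\hat\psi^{\,wt}$ be the sample mean of $|\mathscr Z|^\tau\,Y\,\Gamma$.

#### 2.3.3. Rates

**Theorem 4.** *Assume (5).*

*(a) Suppose $E|X^0_I(\mathbf z)|^2\le C|I|^{2\beta}$ with $\beta>1/2$. Suppose also that, for all $t$, $\mathbf z$ and $u>0$, the increment $X^0_{(t-1,t]}(\mathbf z)$ lies within distance $u$ of a discontinuity of $r_t(\mathbf z_{t-1},\cdot)$ with probability at most $Cu$. Take $\varepsilon=1/n$ and $h^{2\beta-1}\le n^{-4}$. Then $\hat\psi^{\,track}$ has bias $O(1/n)$, uniformly over such models, and*

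$$\sqrt n\,(\hat\psi^{\,track}-\psi)\Rightarrow N\big(0,\psi(1-\psi)\big).$$

*(b) Suppose each $X^0(\mathbf z)$ is a step function with at most $J\ge1$ jumps. Take $h\le\varepsilon=n^{-1/(J+2)}$. Then $\hat\psi^{\,wt}$ has root mean squared error $O(n^{-1/(J+2)})$, uniformly over such models. For $\tau=1$ and a suitable binary $r_1$, no design and estimator has worst-case error of smaller order.*

*(c) Let $\tau=1$, let $r_1(x)=\mathbb I(x>0)$, and let $X^0$ be standard Brownian motion. For large $n$, every design and estimator has worst-case root mean squared error at least $c/\sqrt{\log n}$ over the models satisfying (5), where $c>0$ depends only on $\Lambda$.*

*Proof.* See appendix A3. □

In part (a), the limit law is the one we would obtain by observing the nested failure times directly. Part (b) with $J=1$ gives the rate $n^{-1/3}$ for the illness–death model. The models in part (c) meet the conditions of part (a) with $\beta=1/2$, so the requirement $\beta>1/2$ is sharp.

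Part (c) also distinguishes theorem 1 from a construction of separable treatment components. If some sequence of experiments had survival probabilities converging uniformly to $\psi$, a sample proportion would attain the rate $n^{-1/2}$. For Brownian mediators, then, $\psi$ is identified although no such sequence exists.

## 3. CARRYOVER AND CONTINUOUS FEEDBACK

### 3.1 Unmeasured treatment-induced confounders

Now let the change in the mediator also depend on past treatment. Write it as $X^b_s(a,\mathbf z)$, where $b$ is the level acting at the present instant and $a$ enters only through $a|_{(0,s]}$. The reading is $R_I(a,\mathbf z)=X^b_I(a,\mathbf z)$ when $a\equiv b$ on $I$. The leading example is

$$X^b_s(a,\mathbf z)=\int_0^s v\big(u,b,L_u(a,\mathbf z),\mathbf z,U\big)\,du+\tilde X^b_s(\mathbf z).\tag{6}$$

Here $\tilde X^b$ is a noise process, and $L$ is an unmeasured process that responds to treatment and may also cause death.

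Define $\mathbf Z^*$, $\psi$ and $\mu_{\mathbf z}$ as before, with $X^0(\mathbf 1,\mathbf z)$ in place of $X^0(\mathbf z)$. This blocks the immediate effect of treatment on the mediator and leaves the paths through $L$ open. It is the choice of paths studied by Zheng and van der Laan (2017) and Vansteelandt et al. (2019), whose formulas require $L$ to be measured.

Let all the $X^0(a,\mathbf z)$ be $\mathscr U$-measurable. We need one further condition.

**H4.** For all $s$, and for $a$ and $I$ as in H3,

$$\|X^0_s(a^I,\mathbf z)-X^0_s(a,\mathbf z)\|_q\le C|I|^\alpha,\qquad \|X^0_I(a^I,\mathbf z)-X^0_I(a,\mathbf z)\|_1\le C|I|^{\alpha+\beta}.$$

In (6), H4 holds if $v$ is Lipschitz in $L$ and $|L_u(a^I,\mathbf z)-L_u(a,\mathbf z)|\le C|I|$. The two differences are then $O(|I|)$ and $O(|I|^2)$.

**Theorem 5.** *Suppose H1 and H2 hold for $X^0(a,\mathbf z)$ uniformly in $a$, and H3 and H4 hold, with $\alpha+\beta>1$. Then (3) holds with $X^0(\mathbf 1,\mathbf z)$ on its left side, and the single-world laws identify $\psi$.*

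*Proof.* See appendices A1 and A2. □

The same experimental functional therefore has a causal meaning with or without carryover. The absence of carryover determines whether it is the full natural effect or a path-specific one. Appendix A4 shows that experiments cannot settle this point.

### 3.2 Continuous time

Suppose the mediator feeds back on itself continuously:

$$dZ_s=v(s,a_s,Z_s,V)\,ds+\sigma(s,a_s,Z_s,V)\,dB_s,\qquad Z_0=0.\tag{7}$$

Here $B$ is a Brownian motion and $V$ is an independent unmeasured frailty. The coefficients are bounded, measurable and uniformly Lipschitz in their third argument.

When the mediator is held on a càdlàg path $z$, the reading is the integral of the right side of (7) with $z$ in place of $Z$. Let $S(a,z)$ be the survival probability given $(V,B)$. Assume that it is jointly measurable, satisfies (5), and is almost surely continuous in $z$ for the supremum norm. Deaths may occur at any time. Let $Z^0$ solve (7) under $a=\mathbf 0$.

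**Corollary 1.** *The nested survival probability $E\,S(\mathbf 1,Z^0)$ is identified by the single-world laws in which the mediator is held on step functions.*

*Proof.* See appendix A4. □

## 4. SUMMARY AND DISCUSSION

We have shown that brief interruptions of treatment identify natural effects on survival under arbitrary mediator–outcome confounding, and that $\alpha+\beta>1$ is the exact threshold. Above it, the cross-world independence behind the survival mediation formula can be replaced by conditions that experiments can test.

Some assumptions remain untestable. Condition H3 compares a subject's survival probabilities under two nearby schedules, and theorem 3 shows that it cannot simply be dropped. The absence of carryover is an exclusion restriction at the individual level. These are assumptions about how quickly a treatment acts, and knowledge of its mechanism may support them. By proposition 1, they leave the dependence among the usual counterfactuals free.

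The experiments are idealized. They require control of the mediator, exact readings and rapid switching, so they do not apply to a one-time treatment such as surgery. Lemma 1 bounds the error in each moment when interruptions have positive length. We have not determined the sharp bounds on $\psi$ under a minimum interruption length, nor the exact minimax rate in the Brownian case.

## APPENDIX A1

### Moments from separated time scales

In this appendix $\mathbf z$ is fixed and suppressed. On an arbitrary probability space, let $S(a)\in[0,1]$ be random variables and let $X(a)$ be $\mathbb R^d$-valued processes starting at zero, both indexed by schedules. Assume they satisfy H1–H4, uniformly in $a$, with $X$ in place of $X^0$. If $X$ does not depend on $a$, then H4 is automatic.

**Lemma 1.** *Let $\gamma=(\alpha+\beta-1)/2>0$. Fix a schedule $a_0$, dyadic times $s_1,\dots,s_m$ and unit vectors $e_1,\dots,e_m$. Let $h_1\ge\dots\ge h_m$ be dyadic lengths such that $a_0$ is constant on the members of $\mathscr D(h_1)$ and every $s_i$ is a multiple of $h_1$. For intervals $I_i\in\mathscr D(h_i)$ with $I_i\subset(0,s_i]$, define $a_k=(a_{k-1})^{I_k}$. For $0\le k\le m$, put*

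$$M_k=\sum_{I_1,\dots,I_k}E\Big[S(a_k)\prod_{i\le k}e_i\cdot X_{I_i}(a_k)\prod_{i>k}e_i\cdot X_{s_i}(a_k)\Big].$$

*There is a constant $K$, depending only on $m,C,\tau,\alpha,\beta$, such that*

$$|M_k-M_{k-1}|\le K\,\frac{h_k^\gamma}{h_1\cdots h_{k-1}},\qquad k=1,\dots,m.\tag{8}$$

*Consequently $M_0=\lim_{h_1\to0}\cdots\lim_{h_m\to0}M_m$.*

*Proof.* The constant $K$ may change from line to line.

We first bound the effect of one interruption. Let $a$ be constant on a dyadic interval $I$. Let $J_1,\dots,J_{m-1}$ be any intervals with dyadic endpoints, and let $e,e'_1,\dots,e'_{m-1}$ be unit vectors. Define

$$
\begin{aligned}
G(a)&=S(a)\prod_l e'_l\cdot X_{J_l}(a),\\
\Pi&=\prod_l\big(1+|X_{J_l}(a)|+|X_{J_l}(a^I)|\big),\\
\Delta&=\Big(|S(a)-S(a^I)|+\sum_l|X_{J_l}(a)-X_{J_l}(a^I)|\Big)|X_I(a)|+|X_I(a)-X_I(a^I)|.
\end{aligned}
$$

Changing the factors of $G$ one at a time, and then the last factor, gives

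$$\big|G(a)\,e\cdot X_I(a)-G(a^I)\,e\cdot X_I(a^I)\big|\le\Delta\,\Pi.$$

By Hölder's inequality and H2–H4, $E\Delta\le K|I|^{\alpha+\beta}$. Put $\theta=(1+\gamma)/(1+2\gamma)<1$. A second application of Hölder's inequality gives

$$E[\Delta\Pi]\le(E\Delta)^\theta\,\big(E[\Delta\,\Pi^{1/(1-\theta)}]\big)^{1-\theta}.$$

By H1, every moment of $\Delta$ and of $\Pi$ is bounded uniformly in $a$, $I$ and the $J_l$. The last factor is therefore bounded. Since $\theta(\alpha+\beta)=1+\gamma$, we obtain

$$\big|E[G(a)\,e\cdot X_I(a)]-E[G(a^I)\,e\cdot X_I(a^I)]\big|\le K|I|^{1+\gamma}.\tag{9}$$

Now substitute $X_{s_k}(a_{k-1})=\sum_{I_k}X_{I_k}(a_{k-1})$ in $M_{k-1}$. The resulting sum and $M_k$ have the same index set, which has at most $\tau^k/(h_1\cdots h_k)$ elements. The grids are nested, so $a_{k-1}$ is constant on $I_k$. By (9) with $a=a_{k-1}$ and $I=I_k$, corresponding terms differ by at most $Kh_k^{1+\gamma}$. Summing proves (8).

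Finally, $M_{k-1}$ does not depend on $h_k$. Hence (8) gives $\lim_{h_k\to0}M_k=M_{k-1}$ for fixed $h_1,\dots,h_{k-1}$. Apply this for $k=m,\dots,1$. □

We also use the following standard fact. A finite measure on $\mathbb R^k$ that integrates $e^{c|x|}$ for some $c>0$ is determined by its moments, including its total mass. This holds because each one-dimensional projection has a characteristic function that is analytic in a strip about the real axis.

## APPENDIX A2

### Proof of Theorems 1 and 5

Theorem 1 is the special case of theorem 5 in which $X^0$ does not depend on $a$. Apply lemma 1 with $a_0=\mathbf 1$, $S(a)=S(a,\mathbf z)$ and $X(a)=X^0(a,\mathbf z)$.

The processes $X(a)$ are $\mathscr U$-measurable. By the tower property, we may therefore replace $S$ by $Y$ in $M_0$ and $M_m$. Since $a_m=0$ on $I_i$, we also have $X_{I_i}(a_m)=R_{I_i}(a_m,\mathbf z)$. This proves (3).

The total mass of $\mu_{\mathbf z}$ is $P(Y(\mathbf 1,\mathbf z)=1)$, which is a single-world quantity. By (3), the single-world laws determine all other moments of its finite-dimensional marginals. By H1, these moments determine the marginals, and hence $\mu_{\mathbf z}$. Equation (2) then determines $\psi$.

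The remaining terms in the natural effects are also single-world quantities, because

$$P(T(b)>\tau)=\sum_{\mathbf z}P\big(R(b,\mathbf z)\in\mathscr B_{\mathbf z},\,Y(b,\mathbf z)=1\big).\qquad\square$$

### Proof of Proposition 1

Let $f_{Z_t}$ and $f_{dN_t}$ be the given structural functions for a subject at risk, with errors $U'$. Identify $\mathscr Z$ with a finite subset of $\mathbb R$.

Let $X^b(\mathbf z)$ be linear on $(t-1,t]$ with slope $f_{Z_t}(b,\mathbf z_{t-1},U')$. Let $r_t(\mathbf z_{t-1},x)$ be a point of $\mathscr Z$ nearest to $x$. Take $V_t$ uniform on $(t-1,t]$, independently of $U'$, and put

$$dN_t=f_{dN_t}(a_{V_t},\mathbf z_t,U').$$

Constant schedules reproduce the given equations. The slopes are bounded, so H1 and H2 hold with $\beta=1$. Take $\mathscr U=\sigma(U')$. An interruption on $I\subset(t-1,t]$ can change survival only if $V_t\in I$. Hence $|S(a^I,\mathbf z)-S(a,\mathbf z)|\le|I|$, which is H3 with $\alpha=1$. □

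### Proof of Theorem 2

Fix $\mathbf z$, and write $\pi(a)=P(Y(a,\mathbf z)=1)$. By P1 and E1, $\pi(\mathbf 0)$ and $\pi(\mathbf 1)$ are positive. Let $P'=P(\,\cdot\mid Y(\mathbf 0,\mathbf z)=1)$, with expectation $E'$.

(a) The readings on intervals where $a=0$ are increments of $X^0(\mathbf z)$, so the "if" direction is immediate.

For the converse, consider the process $X^0(\mathbf z)$ under $P'$, together with the nonrandom survival probabilities $\pi(a)$. This system satisfies H1 and H2 because $dP'/dP$ is bounded. It satisfies H3 because

$$|\pi(a^I)-\pi(a)|\le\|S(a^I,\mathbf z)-S(a,\mathbf z)\|_q .$$

Lemma 1 therefore applies both to this system and to the original one, from any initial schedule $a_0$. By E3,

$$E\Big[Y(a_m,\mathbf z)\prod_i e_i\cdot X^0_{I_i}(\mathbf z)\Big]=\pi(a_m)\,E'\Big[\prod_i e_i\cdot X^0_{I_i}(\mathbf z)\Big],$$

where both sides vanish if $\pi(a_m)=0$. The two systems thus have the same $M_m$, and hence the same $M_0$. Since the moments determine the measures,

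$$P\big(X^0(\mathbf z)\in\cdot\,,\ Y(a_0,\mathbf z)=1\big)=\pi(a_0)\,P'\big(X^0(\mathbf z)\in\cdot\big).\tag{10}$$

This proves (a).

(b) Take $a_0=\mathbf 1$ in (10) and use E1 to obtain

$$\mu_{\mathbf z}(\mathscr B_{\mathbf z})=\frac{\pi(\mathbf 1)}{\pi(\mathbf 0)}\,P(\mathbf Z=\mathbf z,T>\tau\mid A=0)=\frac{\pi(\mathbf 1)}{\pi(\mathbf 0)}\prod_t g_0(z_t\mid\mathbf z_{t-1})\{1-Q_0(t\mid\mathbf z_t)\}.\tag{11}$$

It remains to compute $\pi(b)$ by the usual g-computation argument. Let

$$\rho_t=P(Y(b,\mathbf z)=1\mid A=b,\mathbf Z_t=\mathbf z_t,N_t=0).$$

Then $\rho_0=\pi(b)$ by E1, and $\rho_\tau=1$. By E2, we may add $Z_t=z_t$ to the conditioning event of $\rho_{t-1}$. On the resulting event, $Y(b,\mathbf z)=1$ implies $N_t=0$. Hence $\rho_{t-1}=\{1-Q_b(t\mid\mathbf z_t)\}\rho_t$, and so $\pi(b)=\prod_t\{1-Q_b(t\mid\mathbf z_t)\}$. Substituting in (11) and summing over $\mathbf z$ gives (4). □

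### Proof of Theorem 3

Since $|I|\le1$, it suffices to treat $\alpha=1-\beta$. We use the classical duality between fractional Brownian motions (Mandelbrot and Van Ness (1968)) of indices $\beta$ and $1-\beta$.

Consider the real Hilbert space of square integrable $f:\mathbb R\to\mathbb C$ with $f(-\omega)=\overline{f(\omega)}$, with inner product $(2\pi)^{-1}\int f\bar g$. Let $\mathscr G$ be the centered Gaussian process on this space whose covariance is the inner product. For a real step function $\varphi$ on $(0,1]$ with Fourier transform $\hat\varphi$, put

$$\chi(\varphi)=\mathscr G\big(|\omega|^{1/2-\beta}\hat\varphi\big),\qquad \eta(\varphi)=\mathscr G\big(|\omega|^{1/2-\alpha}\hat\varphi\big).$$

Both arguments are square integrable, because $0<\alpha,\beta<1$ and $\hat\varphi(\omega)=O(1\wedge|\omega|^{-1})$. Scaling and Plancherel's identity give

$$\operatorname{Var}\chi(\mathbb I_I)=c_\beta|I|^{2\beta},\qquad \operatorname{Var}\eta(\mathbb I_I)=c_\alpha|I|^{2\alpha},\qquad \operatorname{Cov}\big(\chi(\varphi),\eta(\varphi')\big)=\int\varphi\varphi'.\tag{12}$$

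The last identity uses $\alpha+\beta=1$.

Let $X^0_s=\chi(\mathbb I_{(0,s]})$. Let $X^1$ be a copy of $X^0$ independent of $\mathscr G$, and let $r_1(x)=\mathbb I(x>0)$. Take a fair coin $A$ and a uniform variable $V$, independent of each other and of everything else. With $\mathscr U=\sigma(\mathscr G)$, define

$$S_\pm(a,z)=\tfrac12\pm\tfrac12(2z-1)\tanh\eta(a),\qquad Y_\pm(a,z)=\mathbb I\{V\le S_\pm(a,z)\}.$$

Conditions H1–H3 follow from (12), the moments of Gaussian variables, and the Lipschitz property of $\tanh$.

If $a=0$ on $I$, then $X^0_I$ and $\eta(a)$ are uncorrelated by (12). By joint normality, $\eta(a)$ is independent of all readings under $a$. It is also symmetric. In both models, therefore, $Y_\pm(a,z)$ is a fair coin independent of the readings. The single-world laws agree, and P1 and E1–E3 hold.

Both arms have survival probability $1/2$, whereas

$$\psi_\pm=\tfrac12\pm\tfrac12E\big[\operatorname{sgn}(X^0_1)\tanh\eta(\mathbf 1)\big].$$

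By (12), $\operatorname{Cov}(X^0_1,\eta(\mathbf 1))=1$. Hence $E[\tanh\eta(\mathbf 1)\mid X^0_1=x]$ is odd and strictly increasing in $x$, and the expectation in the display is positive. □

## APPENDIX A3

### Proof of Theorem 4: upper bounds

The variables $\xi_I$ are independent of $U$. Given $\mathscr U$ and $\xi$, the mean of $Y(a^\xi,\mathbf z)$ is therefore $S(a^\xi,\mathbf z)$.

*Part (a).* For fixed $\mathbf z$ and $t$, put $\hat X=\varepsilon^{-1}\sum_{I\subset(t-1,t]}\xi_IX^0_I(\mathbf z)$. Conditioning on $\mathscr U$ gives

$$E\big|\hat X-X^0_{(t-1,t]}(\mathbf z)\big|^2\le\varepsilon^{-1}\sum_{I\subset(t-1,t]}E|X^0_I(\mathbf z)|^2\le Ch^{2\beta-1}/\varepsilon\le Cn^{-3}.$$

A map with finitely many values is constant on any ball that contains none of its discontinuities. Take $u=1/n$ and apply Chebyshev's inequality. It follows that $r_t(\mathbf z_{t-1},\cdot)$ takes different values at $\hat X$ and $X^0_{(t-1,t]}(\mathbf z)$ with probability at most $2C/n$.

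Continue the recursion for $\hat{\mathbf Z}$ to time $\tau$ using $X^0$, regardless of death. Then $\hat{\mathbf Z}$ is measurable with respect to $\mathscr U$ and $\xi$. A union bound over $\mathbf z$ and $t$ gives $P(\hat{\mathbf Z}\ne\mathbf Z^*)=O(1/n)$.

The survival probability in the experiment is $E\,S(a^\xi,\hat{\mathbf Z})$, while $\psi=E\,S(\mathbf 1,\mathbf Z^*)$. By (5), they differ by at most

$$\Lambda\tau\varepsilon+P(\hat{\mathbf Z}\ne\mathbf Z^*)=O(1/n).$$

The central limit theorem for Bernoulli arrays gives the stated limit.

*Part (b).* Fix $\mathbf z$. Let $\mathscr N$ be the set of $I\in\mathscr D(h)$ with $X^0_I(\mathbf z)\ne0$, so that $|\mathscr N|\le J$. With $\xi_D=\prod_{I\in D}\xi_I$, we have

$$\Gamma=\sum_{D\subset\mathscr N}\varepsilon^{-|D|}\xi_D\,\Delta F(D),\qquad\sum_{D\subset\mathscr N}|\Delta F(D)|\le3^J.$$

Möbius inversion gives

$$\sum_{D\subset\mathscr N}\Delta F(D)=F(\mathscr N)=\mathbb I\{X^0(\mathbf z)\in\mathscr B_{\mathbf z}\}.$$

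Moreover,

$$E[Y\Gamma\mid\mathscr U]=\sum_{D\subset\mathscr N}\Delta F(D)\,E\big[S(a^\xi,\mathbf z)\mid\mathscr U,\xi_D=1\big].$$

Given $\xi_D=1$, the expected time off treatment is at most $\tau\varepsilon+Jh$. By (5),

$$\big|E[Y\Gamma]-\mu_{\mathbf z}(\mathscr B_{\mathbf z})\big|\le3^J\Lambda(\tau+J)\varepsilon.$$

Minkowski's inequality, applied given $\mathscr U$, yields $E\Gamma^2\le9^J\varepsilon^{-J}$. Averaging over $\mathbf z$ and using (2), the mean squared error is $O(\varepsilon^2+n^{-1}\varepsilon^{-J})=O(n^{-2/(J+2)})$.

### Proof of Theorem 4: lower bounds

We use Le Cam's two-point method (Tsybakov (2009), chapter 2). Let $\tau=1$ and $X^1\equiv0$. Let $\Phi\in[-1,1]$ be a function of $X^0$, and let $\ell(a)=\int_0^1(1-a_s)\,ds$ be the time off treatment. For $0<\delta\le1/2$ and $c_0=\min(\Lambda,1/2)$, define

$$\kappa(a)=(\delta-\ell(a))_+,\qquad S_\pm(a,z)=\tfrac12\pm c_0(2z-1)\kappa(a)\Phi.$$

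Generate survival with an independent uniform variable. Both models satisfy (5), and

$$\psi_+-\psi_-=2c_0\delta\,E[(2Z^*-1)\Phi].\tag{13}$$

Let $\mathscr O_i$ be all the information available just before the survival of subject $i$ is revealed. The two models differ only in the conditional laws of survival given the $\mathscr O_i$. These are Bernoulli laws with means $1/2\pm m_i$, where

$$|m_i|=c_0\,\kappa(a)\,|E(\Phi\mid\mathscr O_i)|\le1/4 .$$

Their Kullback–Leibler divergence is at most $16m_i^2$. By the chain rule, the divergence between the laws of the whole experiment is at most

$$4\sum_{i=1}^nE\big[\kappa(a)^2\,E(\Phi\mid\mathscr O_i)^2\big],\tag{14}$$

where $a$ and $\Phi$ refer to subject $i$.

If (14) is at most $1$, Pinsker's inequality bounds the total variation distance by $2^{-1/2}$. In one of the two models, any estimator then errs by at least $|\psi_+-\psi_-|/2$ with probability at least $(1-2^{-1/2})/2$. To bound (14), we condition on the earlier subjects and on the external randomization, so that the rule for the current subject is deterministic.

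*Part (b).* Divide $(0,1]$ into $J$ equal blocks. In block $j$, let $X^0$ jump by a fair sign $\zeta_j$ at a uniform time $\nu_j$, all independently. Put $\Phi=\prod_j\zeta_j$. The sum $X^0_1$ determines the number of negative signs, so we can choose $r_1$ with $2Z^*-1=\Phi$. Then (13) equals $2c_0\delta$.

We may reveal the time and sign of every jump that occurs off treatment, since this only gives the investigator more information. Reversing the sign of an unseen jump leaves the record unchanged. Hence $E(\Phi\mid\mathscr O_i)=0$ unless all $J$ jumps are seen.

We claim that

$$P\big(\text{all jumps are seen and }\ell(a)<\delta\big)\le(J\delta)^J .$$

Modify the rule so that treatment resumes permanently once the time off treatment reaches $\delta$. On the event in question, the modified rule also sees every jump. Given the jumps in the earlier blocks, consider the times in block $j$ at which the modified rule would withhold treatment if it saw no further jump. This set has length at most $\delta$. The treatment at time $\nu_j$ depends only on earlier readings, so jump $j$ is seen only if $\nu_j$ falls in this set. That event has conditional probability at most $J\delta$, and the claim follows.

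Thus (14) is at most $4nJ^J\delta^{J+2}$. Taking $\delta$ to be a small multiple of $n^{-1/(J+2)}$ proves the lower bound.

*Part (c).* Take $\delta=1/2$ and $\Phi=\sin(uX^0_1)$, where $u=\sqrt{2\log n}$. The event that the rule selects a given schedule $a$ depends only on the increments of $X^0$ where $a=0$, and so does the record on that event. Given $\mathscr O_i$, the variable $X^0_1$ is therefore Gaussian with variance $1-\ell(a)$.

When $\kappa(a)>0$, this variance exceeds $1/2$, so $|E(\Phi\mid\mathscr O_i)|\le e^{-u^2/4}$. Hence (14) is at most $ne^{-u^2/2}=1$.

Let $\phi$ be the standard normal density. Integration by parts and the Riemann–Lebesgue lemma give

$$E[(2Z^*-1)\Phi]=2\int_0^\infty\sin(ux)\phi(x)\,dx=\frac{2\phi(0)+o(1)}{u}.$$

By (13), the separation is of order $(\log n)^{-1/2}$. □

## APPENDIX A4

### A4.1: Proof of Corollary 1

For $k\ge1$, place visits at the multiples of $2^{-k}$. Hold the mediator constant between visits. At each visit, add the accumulated change to the last value and round to the lattice $4^{-k}\mathbb Z^d$. Let $Z^{(k)}$ be the resulting step process under control.

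The coefficients are bounded, so H1 holds, and H2 holds with $\beta=1/2$. Condition (5) gives H3 with $\alpha=1$. The proof of theorem 1 uses only the records of survivors, so deaths between visits do not affect it. After rescaling time, the theorem identifies $E\,S(\mathbf 1,Z^{(k)})$.

The rest is the usual convergence argument for an Euler scheme. Put

$$\bar X_s=\int_0^sv(u,0,Z^{(k)}_u,V)\,du+\int_0^s\sigma(u,0,Z^{(k)}_u,V)\,dB_u.$$

At the visits, $Z^{(k)}$ and $\bar X$ differ by the accumulated rounding error, which is $O(2^{-k})$. By the Burkholder–Davis–Gundy inequality, the oscillation of $\bar X$ between two consecutive visits has fourth moment $O(4^{-k})$. There are $O(2^k)$ visits, so

$$\delta_k\equiv E\sup_s|Z^{(k)}_s-\bar X_s|^2\to0.$$

Let $w(s)=E\sup_{u\le s}|Z^{(k)}_u-Z^0_u|^2$. Doob's inequality and the Lipschitz condition give

$$w(s)\le2\delta_k+K\int_0^sw(u)\,du.$$

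By Gronwall's inequality, $Z^{(k)}\to Z^0$ uniformly in probability. Since $S$ is bounded and almost surely continuous, $E\,S(\mathbf 1,Z^{(k)})\to E\,S(\mathbf 1,Z^0)$. The limit is therefore identified. □

### A4.2: Carryover cannot be ruled out by experiment

Let $\tau=2$, and write $u=\int_0^1a_s\,ds$. In both models below, the mediator does not change on $(0,1]$. On $(1,2]$ it has a constant slope in $\{0,1\}$, which is also the natural value of $Z_2$. A subject at risk at visit 2 dies exactly when $z_2=1$.

In the first model, the slope is a fair coin $V$, and the subject survives visit 1 with probability $e^{-uV}$. There is no carryover, and the nested survival probability is $1/2$.

In the second model, the subject survives visit 1 with probability $(1+e^{-u})/2$. The slope is $\mathbb I\{V'\le e^{-u}/(1+e^{-u})\}$, where $V'$ is an independent uniform variable. This model has carryover, and it satisfies H1–H4 with $p=q=2$, $\alpha=1/2$ and $\beta=1$.

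Under every schedule, the two models give the same probability of surviving visit 1 and the same law of the slope among those survivors. Their single-world laws thus agree, and the parameter of theorem 5 equals $1/2$ in both. In the second model, however, blocking the delayed effect of treatment on the mediator as well gives the survival probability $(1+e^{-1})/4$. Selection by death and carryover can therefore be indistinguishable, and some restriction on carryover is needed to identify the full natural effect.
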